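\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE\bf On the Largest Stable Swarm Under\\ Noisy Control and Long-Range Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents in $\mathbb{R}^d$ that move to the average of their neighbors and add independent, identically distributed noise with a density and a finite sixth moment. Agents at distance $r$ are neighbors with a decreasing probability $p(r)\sim cr^{-\alpha}$. The swarm is called stable if its relative positions have a stationary law. For $\alpha<1$ every size is stable, and for $\alpha>2$, $d\ge2$, no size $N\geq2$ is. For $1<\alpha<2$ we prove that the swarm is stable exactly when $N\le k$, where $k$ is the smallest size at which a cluster drifts relative to a lone agent. Symmetric noise gives $k=\infty$, but an open and dense set of noise laws gives $k=3$. In this range generic noise therefore lets three agents stay together and disperses every larger swarm.
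\end{abstract}

\section{Introduction}
Since the flocking model of Reynolds \cite{Reynolds}, the standard way to hold a swarm together has been to steer each agent toward the average of the agents it senses. With a fixed sensing radius this is the rule of Hegselmann and Krause \cite{HK}, which may stall in separate clusters. Fricke, Rogers, and Garg \cite{FRG} argued that a small random-walk control restores consensus in a compact convex region. Su, Chen, and Hong \cite{SCH} found the critical noise strength on an interval, and Su and coauthors later treated the line and higher dimensions \cite{SGCC,SJYC}.

Fricke, Rogers, and Garg made three further observations. Their argument permits asymmetric noise. It does not extend to an unbounded region. Finally, real links are random, and the laws they suggest for cameras and radios decay as $1/r$ and $1/r^2$ with the range $r$. Together these raise the question studied here: how quickly may the link probability decay if a noisy swarm is to stay together in open space?

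Agreement over random graphs whose law does not depend on the positions was studied by Hatano and Mesbahi \cite{HM}. The closest work is that of Baccelli, Chatterjee, and Vishwanath \cite{BCV} on noisy scalar opinions with pairwise exchanges. They identified the inverse square as the critical decay for two agents and gave stability conditions for networks. Stationary laws and finite-time bounds for such models appear in \cite{WBV,Drift,Finite}.

We show that the two-agent threshold is misleading for a swarm that averages over whole neighborhoods. Under the assumptions of Section~\ref{sec:model} (a decreasing, regularly varying link probability $p$, and noise with a density and a sixth moment), the stable sizes are as follows.
\begin{center}
\small
\begin{tabular}{l|c|c}
as $r\to\infty$ & symmetric noise & generic noise\\ \hline
$rp\to\infty$ & all $N$ & all $N$\\
$rp\to0$, $r^2p\to\infty$ & all $N$ & $N\le3$\\
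$r^2p\to0$, $d\ge2$ & $N=1$ & $N=1$
\end{tabular}
\end{center}
Generic means belonging to an open dense set of laws. The first and last rows hold for every admissible noise law. In the middle row, Theorems~\ref{thm:stable} and~\ref{thm:unstable} give a necessary and sufficient condition for every such law, and Theorem~\ref{thm:generic} evaluates it generically. To our knowledge this is the first such condition for neighborhood averaging with range-dependent random links.

The cause is that dividing by the number of neighbors does not conserve the centroid, a feature familiar from \cite{MT}. This can turn centered noise into steady motion, so that a cluster of three outruns the agents trying to join it. The effect destroys stability even when $N$ is a multiple of three and all clusters could travel at the same velocity. The general idea of deciding stability from the drifts of subsystems is taken from the theory of random walks in orthants \cite{FMM}.

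\section{Graph Representation}\label{sec:model}
Let $x_1(t),\dots,x_N(t)\in\mathbb{R}^d$, $d\geq1$. At step $t$ an undirected graph $\G(t)$ is drawn, in which each pair $ij$ is linked independently with probability $p_{ij}=p(|x_i(t)-x_j(t)|)$. Let $\N_i(t)$ consist of $i$ and its neighbors. The update is that of \cite{FRG}:
\begin{equation}\label{eq:dyn}
x_i(t+1)=\frac1{|\N_i(t)|}\sum_{j\in\N_i(t)}x_j(t)+\omega_i^t .
\end{equation}
Two assumptions are in force throughout.

\emph{Links.} The function $p$ is continuous and nonincreasing, with $0<p(r)<1$ for $r>0$. It is regularly varying: for some $\alpha>0$ and every $s>0$, $p(sr)/p(r)\to s^{-\alpha}$ as $r\to\infty$. We write $m(r)=1/p(r)$ for the mean waiting time for a link at range $r$.

\emph{Noise.} The $\omega_i^t$ are drawn independently from a law $\nu\in\V$. Here $\V$ is the set of laws with a density, mean zero, and a finite sixth moment. (A nonzero mean would only translate the whole swarm.) We give $\V$ the Wasserstein distance $\inf\|\omega-\omega'\|_6$, where the infimum is over couplings and $\|\cdot\|_s$ is the $L^s$ norm. The noise is \emph{symmetric} if $\omega$ and $-\omega$ have the same law.

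The \emph{shape} of the swarm is $X=(x_i-\bar x)_{i\le N}$, where $\bar x$ is the centroid. It is a Markov chain. The size $N$ is \emph{stable} if this chain has an invariant probability law, and \emph{unstable} otherwise.

A time $t\ge1$ is a \emph{meeting} if $\G(t-1)$ is complete. At a meeting $x_i(t)=z+\omega_i^{t-1}$, with the common \emph{center} $z=\bar x(t-1)$. A swarm consisting of one point plus independent noise vectors is called \emph{fresh}. Let $\tau$ be the first meeting, and write $\ell$ for $\tau$ when the swarm starts fresh.

Constants $C$ may change from line to line. They may depend on the size of the swarm, $d$, $p$, and $\nu$, but not on the configuration.

\begin{prop}\label{prop:renew}
(a) Suppose $\E\ell<\infty$ and $\tau<\infty$ almost surely from every start. Then the shape converges in total variation to its unique invariant law
$$\pi(f)=\frac{1}{\E\ell}\,\E\sum_{t<\ell}f(X(t)).$$

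(b) If $\E\ell=\infty$, the diameter tends to infinity in probability from every start, so the size is unstable.

(c) There is a constant $C$ such that, for any configuration $y$, a fresh swarm has positive probability of coming within distance $C$ of a translate of $y$ without forming a link.
\end{prop}
\begin{proof}
The meetings cut the shape process into independent, identically distributed cycles, and $\Prob(\ell=1)>0$. Part (a) is the limit theorem for aperiodic regenerative processes with finite mean cycle length \cite[Ch.~VI]{Asm}.

If $\E\ell=\infty$, the renewal theorem shows that the probability of a meeting at time $t+1$ tends to zero. This probability is at least $p(r)^{N^2}\Prob(\operatorname{diam}x(t)\le r)$ for every $r$, which gives (b).

The support of $\nu$ contains affinely independent points $u_0,\dots,u_d$. For large $t$, the sums of $t$ of these points contain a translate of any given finite part of the lattice generated by the $u_j-u_0$. Independent random walks can therefore approximate $y$ as required. They almost surely never coincide, so the empty graph has positive probability at each step.
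\end{proof}

\section{Proof of Consensus Stability}\label{sec:stable}
We measure a swarm by its bounding box. Fix any orthonormal frame, and let $e$ range over the $2d$ vectors $\pm e_1,\dots,\pm e_d$. Define
\begin{gather*}
M_e(x)=\max_i\langle x_i,e\rangle,\qquad W(x)=\sum_eM_e(x),\\
O_t=\max_e\max_{0\le s\le t}\big(M_e(x(s))-M_e(x(0))\big).
\end{gather*}
The \emph{width} $W$ lies between the diameter and $d$ times the diameter. The \emph{overshoot} $O_t$ records how far the swarm has left its initial box. Averaging never increases any $M_e$.

Call a size $n$ \emph{slow} if for each $\eta>0$ there is $C$ such that, for all configurations $x$ of $n$ agents and all $T\ge1$,
\begin{equation}\label{eq:slow}
\|O_T\|_6\le\eta W(x)+C\sqrt T .
\end{equation}
The first lemma says that a swarm contracts if its parts cannot travel far while waiting for a link. Its growing-set argument comes from deterministic consensus theory \cite{BHOT}.

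\begin{lemma}\label{lem:contract}
Suppose that $rp(r)\to\infty$, or that $r^2p(r)\to\infty$ and all sizes below $n$ are slow. For each $\eta>0$ there is $C$ such that $n$ agents with initial width $W$ satisfy
\begin{gather*}
\|O_\tau\|_6\le\eta W+C,\\
\|\tau\|_3\le C(1+W)^2,\qquad \E\tau\le Cm(W).
\end{gather*}
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. For $n\ge2$ we divide time into epochs.

\emph{One epoch, for large $W$.} Put $T=\lceil m(2W)\log(4n)\rceil$. Choose $e$ with $M_e+M_{-e}\ge W/d$, and let $A$ consist of one agent minimizing $\langle x_i,e\rangle$. A \emph{phase} runs up to and including the first step with a link between $A$ and $A^c$, for at most $T$ steps. If no such link occurs, the epoch ends in failure. Otherwise we add to $A$ one outside agent that linked to it and start another phase. The epoch ends in success when $A$ contains every agent. There are at most $n-1$ phases.

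Before the last step of a phase, $A$ and $A^c$ evolve as isolated swarms. Continue these isolated swarms for $T$ steps. For phase $j$, let $Z_j$ be the larger of their two overshoots, plus the largest noise magnitude in the last step of the phase. Put $Z=\sum_jZ_j$. The overshoot of the whole swarm during the epoch is at most $Z$.

If $rp\to\infty$, then $\|Z_j\|_6\le CT=o(W)$. Under the other hypothesis $\sqrt T=o(W)$, and (\ref{eq:slow}) gives
$$\|Z_j\|_6\le2\eta\Big(W+2d\sum_{l<j}\|Z_l\|_6\Big)+C\sqrt T$$
with $\eta$ arbitrary. In both cases $\|Z\|_6=o(W)$.

While the diameter is at most $2W$, each step links $A$ to $A^c$ with probability at least $p(2W)$. The probability of failure is therefore at most
$$n(1-p(2W))^T+\Prob(2dZ>W)\le\tfrac14+o(1).$$

Let $U_j=M_e(x(0))+Z_1+\dots+Z_j$. After $j$ successful phases all agents have $\langle x_i,e\rangle\le U_j$, and those in $A$ have
$$\langle x_i,e\rangle\le U_j-n^{-j}W/d .$$
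This follows by induction, because in the linking step each member of the new $A$ puts weight at least $1/n$ on the old $A$. The width at the end of the epoch thus satisfies
$$W'\le\big(1-n^{-n}d^{-1}\mathbf 1_{\rm success}\big)W+2dZ .$$
Hence there are $W_0$ and $\lambda_0<1$ with $\|W'\|_6\le\lambda_0W$ whenever $W>W_0$.

\emph{Iteration.} When $W\le W_0$, let the epoch be a single step, and stop the sequence of epochs if this step produces a meeting. That has probability at least $\epsilon=p(W_0)^{n^2}$, independently of the new noise. For any $K\ge1$,
$$\|(W'+K)\mathbf 1_{\rm not\ stopped}\|_6\le(1-\epsilon)^{1/6}(W+K+C).$$
Fix $K$ large. Let $V_j$ be $W+K$ at the start of epoch $j$, and zero after stopping. The two cases together give $\|V_j\|_6\le\lambda^jV_0$ for some $\lambda<1$. The first meeting occurs no later than the stop.

Given its start, epoch $j$ has overshoot of $L^6$ norm at most $\eta V_j+CV_j^{1/2}$, with $\eta$ arbitrary. Summing over $j$ proves the first bound. Its length is at most $Cm(V_j)\le CV_j^2$, which proves the second. Finally $\alpha\le2$ under either hypothesis, so Potter's inequality \cite[Thm.~1.5.6]{BGT} gives
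$$m(s)/m(r)\le C\max\{(s/r)^{\alpha/2},(s/r)^3\},\quad r,s\ge1 .$$
The expected length of epoch $j$ is then at most $C\lambda^{j\alpha/2}m(V_0)$, which proves the third.
\end{proof}

Next we describe the motion of a swarm that has gathered.

\begin{lemma}\label{lem:velocity}
Under the hypotheses of Lemma~\ref{lem:contract}, the size $n$ is stable, and there is a vector $v_n$ such that $x_i(t)/t\to v_n$ almost surely for each $i$. From a fresh start with center $0$,
\begin{gather}
\Big\|\max_{i,\;t\le T}|x_i(t)-v_nt|\Big\|_2\le C\sqrt T,\label{eq:line}\\
\sup_t\E W(x(t))^4\le C,\qquad\pi(W^4)\le C.\label{eq:tight}
\end{gather}
If $v_n=0$, the size $n$ is slow.
\end{lemma}
\begin{proof}
Consider cycle $j$, which runs from one meeting until just before the next. Let $\ell_j$ be its length, $z_j$ its initial center, and $R_j$ the largest distance of an agent from $z_j$ during it. Put $Y_j=z_{j+1}-z_j$, so that $|Y_j|\le R_j$. The triples $(\ell_j,R_j,Y_j)$ are independent and identically distributed. Lemma~\ref{lem:contract} gives $R\in L^6$ and $\ell\in L^3$, and stability follows from Proposition~\ref{prop:renew}.

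Set $v_n=\E Y/\E\ell$. From a fresh start, for $t$ in cycle $j$,
$$|x_i(t)-v_nt|\le\Big|\sum_{l<j}(Y_l-v_n\ell_l)\Big|+R_j+|v_n|\ell_j .$$
The strong law gives the limit. At most $T+1$ cycles begin by time $T$, so Doob's inequality gives (\ref{eq:line}). Decomposing according to the start of the current cycle, $\E W(x(t))^4\le C\E[R^4\ell]$. This is finite by H\"older's inequality, and the same bound holds for $\pi$.

If $v_n=0$, the terms containing $\ell$ disappear. The inequalities of Doob and Marcinkiewicz--Zygmund then give (\ref{eq:line}) in $L^6$. Adding the bound on $O_\tau$ yields (\ref{eq:slow}).
\end{proof}

\begin{thm}\label{thm:stable}
(a) If $rp(r)\to\infty$, every size is stable.

(b) If $r^2p(r)\to\infty$, there is $k\in\{3,4,\dots,\infty\}$ such that $v_n=0$ for all $n<k$, and $v_k\ne0$ if $k$ is finite. Every size $N\le k$ is stable, and every size below $k$ is slow. For symmetric noise, $k=\infty$.
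\end{thm}
\begin{proof}
Part (a) is contained in Lemma~\ref{lem:velocity}. For (b), apply that lemma to $n=1,2,\dots$ until a nonzero velocity appears. With one or two agents averaging conserves the centroid, so $v_1=v_2=0$. For symmetric noise the dynamics are invariant under $x\mapsto-x$, so $v_n=-v_n$ at each stage.
\end{proof}

\subsection{Discussion}\label{sec:uniform}
The two lemmas use the link probabilities only through lower bounds. Since $v_1=v_2=0$ always, for $n\le3$ they hold with the same constants for all continuous link functions $\tilde p$ with $p\le\tilde p\le1$, and for all noise laws with a given bound on the sixth moment. We use this in Section~\ref{sec:three}.

The proofs also apply to the Metropolis rule \cite{XBL}, in which $i$ gives each neighbor $j\ne i$ the weight $1/\max(|\N_i|,|\N_j|)$ and keeps the rest. These weights are at least $1/n$, and a complete graph sends every agent to the centroid. That rule conserves the centroid, so all its velocities vanish. It is therefore stable for every $N$ and every $\nu\in\V$ when $r^2p\to\infty$.

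\section{Proof of Consensus Instability}
Until Theorem~\ref{thm:unstable} is proved, assume that $rp\to0$, $r^2p\to\infty$, and $k<N$. Then
\begin{equation}\label{eq:scales}
\sqrt{m(D)}=o(D),\qquad D=o(m(D)).
\end{equation}
Thus, during the wait for a link at range $D$, diffusion moves an agent much less than $D$, while a nonzero velocity moves it much more.

The difficulty is that several clusters of size $k$ share one velocity and will eventually link. We show that such links can drive them further apart. A link pulls one agent out of each of two clusters, and both clusters halt. If the front one reassembles first, it gains a lead of order $m(D)$.

Put $v=v_k$ and take $e=v/|v|$ as a frame vector. Let $q=\lfloor N/k\rfloor$. Divide the agents into \emph{teams} $A_1,\dots,A_q$ of size $k$ and a possibly empty set of fewer than $k$ \emph{leftover} agents. A configuration is a \emph{$D$-convoy} if there are points $z_1,\dots,z_q$ such that:
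\begin{itemize}
\item the members of $A_a$ are within $\sqrt D$ of $z_a$;
\item $\langle z_a-z_{a+1},e\rangle\ge D$ and $|z_a-z_{a+1}|\le2D$ for $a<q$;
\item the leftover set has diameter at most $D$, and its members satisfy $\langle z_q-x_i,e\rangle\ge D$.
\end{itemize}

\begin{lemma}\label{lem:convoy}
There are $\Lambda,\kappa>0$ such that the following holds for all large $D$. Put $T=\lceil\Lambda m(D)\rceil$ and $D'=7q|v|T$. From any $D$-convoy, with probability at least $\kappa$, the swarm has no meeting for $10q^2T$ steps and is then a $D'$-convoy.
\end{lemma}
\begin{proof}
We study a process in which certain links are forbidden, and then bound the probability that the true process agrees with it.

\emph{The restricted process.} Choose one \emph{scout} in each team. Forbid all links between different teams, and between teams and leftovers, with the following exception. For $1\le j\le q/2$, during the period $[(j-1)T,jT)$, the scouts of $A_{q-2j+1}$ and $A_{q-2j+2}$ may link once. They may do so only at a step when the internal graph of the rear team $A_{q-2j+2}$ is complete. After this step, forbid all links of each of these scouts until its team is released. Team $A_a$ is released at time
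$$s_a=(10a-9)qT,$$
when its internal links are allowed again. If $q$ is odd, $A_1$ is never disturbed.

Below, $o(D)$ denotes an error whose ratio to $D$ tends to zero in probability as $D\to\infty$. The convergence is uniform over initial convoys, with $\Lambda$ fixed.

\emph{Travel.} By Lemma~\ref{lem:contract} each team has an internal meeting after expected time $O(m(\sqrt D))=o(D)$, and it moves by $o(D)$ before then. By (\ref{eq:line}) and (\ref{eq:scales}), its members follow $z_a+vt$ to within $o(D)$ until the team is disturbed. The leftovers are slow and stay within $o(D)$ of their initial box.

\emph{Halting.} Let $\bar\ell$ be the mean cycle length for $k$ agents. With probability tending to one, an undisturbed rear team has at least $T/(2\bar\ell)$ complete steps in its period, and the scouts are within $3D$ at each. Since $m(D)p(3D)\to3^{-\alpha}$, the permitted link fails to occur with probability at most
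$$\exp\big(-3^{-\alpha}\Lambda/(2\bar\ell)\big)+o(1).$$

When it occurs, the rear scout moves a fraction $1/(k+1)\le1/4$ of the way to the front team. The front scout moves a fraction between $1/(k+1)$ and $1/2$ of the way to the rear team. Their teammates move by $o(D)$. Each of the two teams now consists of isolated parts of sizes $1$ and $k-1$, at distance at least $D/(k+1)-o(D)$. These sizes are slow, so the parts move by $o(D)$ until release. The boxes of the two teams are separated by at least $D/4-o(D)$ in direction $e$.

\emph{Restarting.} At release a team has width at most $CD+o(D)$, with $C$ independent of $\Lambda$. By Lemma~\ref{lem:contract}, it meets within $T$ steps except with probability $C/\Lambda+o(1)$. Until that meeting it stays within $o(D)$ of its box. Afterwards it again travels with velocity $v$, up to an error $o(D)$. By (\ref{eq:tight}), every team has diameter at most $\sqrt{D'}$ at time $10q^2T$, except with a further probability $o(1)$.

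Fix $\Lambda$ large. For all large $D$, with probability at least $1/2$, all these events occur and all errors are below a small fixed multiple of $D$. Call this event $H$.

\emph{The final configuration.} On $H$, a disturbed team $A_a$ halts by time $qT/2$ and restarts between $s_a$ and $s_a+T$. The travel time lost by $A_a$ therefore lies in
$$10q(a-1)T+[0,2qT],$$
and this also holds for an undisturbed $A_1$. Each team travels between $8qT$ and $12qT$ steps longer than the next, and $A_q$ travels for at least $8qT$ steps. All other displacements are $O(D)=o(T)$. The final configuration is thus a $D'$-convoy.

\emph{Removing the restriction.} Teams halt from the back and restart from the front, so their separations in direction $e$ are maintained. On $H$, every forbidden pair is at distance at least $D/(2k+2)$ whenever it is forbidden.

Generate all links from independent uniform variables. The restricted process never examines the variables of forbidden pairs, so they remain independent and uniform given that process. On $H$, the conditional probability that none would have produced a link is at least
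$$\big(1-p(D/(2k+2))\big)^{10q^2TN^2}.$$
By regular variation this is bounded below by some $2\kappa>0$. When there is no such link, the true and restricted processes agree. The restricted graph is never complete, so there is no meeting.
\end{proof}

\begin{thm}\label{thm:unstable}
Suppose $rp(r)\to0$ and $r^2p(r)\to\infty$, and let $k$ be as in Theorem~\ref{thm:stable}. The size $N$ is stable if and only if $N\le k$. For $N>k$ the diameter tends to infinity in probability from every start.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:stable} we need only consider $N>k$. By (\ref{eq:scales}) we may choose $D_0$ so large that Lemma~\ref{lem:convoy} applies and $D'\ge2D/\kappa$ for all $D\ge D_0$. Put $D_{j+1}=D_j'$. From a $D_0$-convoy, $j$ successive applications of the lemma succeed with probability at least $\kappa^j$. The last of them takes more than $D_j/|v|$ steps. Hence
$$\E\tau\ge\kappa^jD_j/|v|\ge2^jD_0/|v|$$
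for every $j$, and $\E\tau=\infty$. For large $D_0$, Proposition~\ref{prop:renew}(c) shows that a fresh swarm reaches a $D_0$-convoy with positive probability before any meeting. So $\E\ell=\infty$, and Proposition~\ref{prop:renew}(b) applies.
\end{proof}

For faster decay, diffusion alone disperses the swarm. The following is the analogue of the two-agent instability in \cite{BCV}.

\begin{prop}
If $d\ge2$ and $r^2p(r)\to0$, every size $N\ge2$ is unstable.
\end{prop}
\begin{proof}
Start $N$ independent random walks at mutual distances at least $D$, and run them for $\lceil KD^2\rceil$ steps. Fix $K\geq1$ large. By the central limit theorem, for large $D$ they end at mutual distances at least $2D$ with probability at least $0.9$. Brownian motion avoids points when $d\ge2$. By Donsker's theorem there is thus $\eta>0$ such that they stay $\eta D$ apart with probability at least $0.9$, uniformly in the start. Along such paths a link has probability $O(D^2p(\eta D))=o(1)$.

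The separation therefore doubles without a link with probability at least $1/2$. Iterating gives $\Prob(\tau>4^jD^2)\ge2^{-j-1}$, so $\E\tau=\infty$. Now apply Proposition~\ref{prop:renew}(c) and (b).
\end{proof}

\subsection{Discussion}
For $1<\alpha<2$ and $N>k$ the instability is severe. In this case $D_{j+1}\ge D_j^{(1+\alpha)/2}$, so $\Prob(\ell>t)\ge(\log t)^{-C}$ for large $t$. The expected number of meetings by time $t$ is at most $1/\Prob(\ell>t)$. Consequently the swarm spends only $O((\log t)^C)$ of its first $t$ steps, in expectation, below any fixed diameter.

\section{Velocity of Three Agents}\label{sec:three}
It remains to determine $k$. In this section $N=3$ and $r^2p\to\infty$, so the shape has an invariant law $\pi$. Write $P$ for its transition operator and $\Sigma=x_1+x_2+x_3$.

Averaging changes $\Sigma$ only when the graph is a path. If the path has middle vertex $i$ and ends $j,l$, the change is $X_i/2$. Since $\sum_iX_i=0$, the mean change is
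\begin{equation}\label{eq:g}
\begin{split}
g(X)&=\tfrac12\sum_ip_{ij}p_{il}(1-p_{jl})X_i\\
&=\tfrac12\sum_ip_{ij}p_{il}X_i .
\end{split}
\end{equation}
Define
$$h(x)=\E_x[\Sigma(\tau)-\Sigma(0)].$$
This function depends only on the shape and is unchanged by relabeling. Lemma~\ref{lem:contract} gives $|h|\le C(1+W)$. Its mean over fresh shapes is $3v_3\E\ell$, so conditioning on the first step gives
\begin{equation}\label{eq:poisson}
h(x)=g(x)+Ph(x)-3v_3\,\E\ell\;\Prob_x(\tau=1).
\end{equation}
We have $\Prob_\pi(\tau=1)=1/\E\ell$, and integration yields
\begin{equation}\label{eq:v3}
3v_3=\pi(g).
\end{equation}

\begin{prop}\label{prop:cont}
Let $\nu_j\to\nu$ in $\V$, and let continuous link functions $p_j\ge p$ converge locally uniformly. Then the invariant laws converge weakly, with bounded fourth moments, to the invariant law of the limiting system. The velocities $v_3$ also converge.
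\end{prop}
\begin{proof}
The fourth moments are bounded by Section~\ref{sec:uniform}, so the invariant laws are tight. The transition operators, applied to a bounded Lipschitz function, converge locally uniformly to a continuous limit. Every limit point is therefore invariant for the limiting system, whose invariant law is unique. The last claim follows from (\ref{eq:g}) and (\ref{eq:v3}).
\end{proof}

The next lemma shows that when one agent is thrown far from the other two, regathering moves the centroid back toward the pair on average. Let $\theta\in(0,1]$ be the reciprocal of the mean cycle length for two agents. It is the long-run fraction of steps at which an isolated pair is linked.

\begin{lemma}\label{lem:kick}
Write $u=x_1-x_2$. There is $\beta<\theta/6$ such that, along any sequence of configurations with $|u|\to\infty$ and $|x_2-x_3|=o(|u|)$,
$$\limsup\frac{|h(x)+\theta u/6|}{|u|}\le\beta .$$
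\end{lemma}
\begin{proof}
Place $x_2$ at the origin. Until agent $1$ forms a link, it and the pair $\{2,3\}$ are isolated. Both sizes are slow, so in $O(m(|u|))$ steps all agents move by $o(|u|)$ in probability. By Lemma~\ref{lem:contract}, the pair meets after $o(m(|u|))$ steps. From then on it is linked at an asymptotic fraction $\theta$ of the steps.

Given the isolated trajectories, agent $1$ forms a link with probability $(2+o(1))p(|u|)$ per step. The time of its first link, divided by $m(|u|)$, is thus asymptotically exponential. With probability tending to one it links to just one agent. By the law of large numbers, the pair is linked in that same step with probability $\theta+o(1)$. Up to errors $o(|u|)$, there are two outcomes.

If the pair is not linked, the new positions are $0,u/2,u/2$. The sum $\Sigma$ is unchanged. There is again a close pair and a lone agent, now at distance $|u|/2$.

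If the pair is linked, the new positions are $0,u/3,u/2$, and $\Sigma$ changes by $-u/6$. In this case wait for the next link. It takes $O(m(|u|))$ steps and, with probability tending to one, is the only link in its step. It leaves $\Sigma$ unchanged and produces a close pair and a lone agent at distance $5|u|/12$, $|u|/3$, or $|u|/12$.

Stop at the time just described, or at $\tau$ if that is earlier. The mean distance of the lone agent is then at most $(\rho+o(1))|u|$, where
$$\rho=\frac{1-\theta}2+\frac{5\theta}{12}<\frac12 .$$
Exceptional events contribute only $o(|u|)$ to these expectations. Indeed, the width and the change in $\Sigma$ are at most $C(W+O_\tau)$, which has $L^6$ norm $O(|u|)$.

Let $\Gamma<\infty$ be the limit, as $\eta\downarrow0$, of the supremum of $|h(x)|/|u|$ over configurations with $|u|\ge1/\eta$ and $|x_2-x_3|\le\eta|u|$. The strong Markov property gives
$$\limsup|h(x)+\theta u/6|/|u|\le\rho\Gamma$$
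along every sequence in the statement. In particular $\Gamma\le\theta/6+\rho\Gamma$. Thus
$$\beta:=\rho\Gamma\le\frac{\rho}{1-\rho}\cdot\frac\theta6<\frac\theta6 .$$
\end{proof}

\begin{thm}\label{thm:generic}
Suppose $r^2p(r)\to\infty$. The noise laws with $v_3\ne0$ form an open dense subset of $\V$. If also $rp(r)\to0$, then for each of these laws a swarm of $N$ agents is stable if and only if $N\le3$.
\end{thm}
\begin{proof}
Openness follows from Proposition~\ref{prop:cont}. For density we add a rare kick to the noise and use the perturbation identity for invariant laws, which goes back to Schweitzer \cite{Sch}.

Suppose $v_3(\nu)=0$, so that $g=h-Ph$ by (\ref{eq:poisson}). Fix $u\in\mathbb{R}^d$. Let $\nu_\epsilon$ be the law of $\omega+(\xi-\epsilon)u$, where $\xi$ is an independent Bernoulli variable of mean $\epsilon$. Then $\nu_\epsilon\to\nu$ in $\V$. Let $P_\epsilon$ and $\pi_\epsilon$ correspond to $\nu_\epsilon$. Since $g$ does not depend on the noise,
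$$3v_3(\nu_\epsilon)=\pi_\epsilon(g)=\pi_\epsilon(P_\epsilon h-Ph).$$

Let $h_i(x)$ be the value of $h$ after $u$ is added to $x_i$. The common shift $-\epsilon u$ does not affect the shape, and two simultaneous kicks have probability $O(\epsilon^2)$. Therefore
$$P_\epsilon h-Ph=\epsilon\sum_iP(h_i-h)+O\big(\epsilon^2(1+W)\big).$$
Each $P(h_i-h)$ has at most linear growth. It is also continuous, because the graph probabilities are continuous and the noise has a density with a finite first moment. Proposition~\ref{prop:cont}, invariance, and symmetry under relabeling now give
$$\lim_{\epsilon\downarrow0}v_3(\nu_\epsilon)/\epsilon=\pi(h_1)-\pi(h).$$

For $|u|\ge1$ we have $|h_1|/|u|\le C(1+W)$. By Lemma~\ref{lem:kick} and Fatou's lemma,
$$\limsup_{|u|\to\infty}\,|\pi(h_1)+\theta u/6|/|u|\le\beta<\theta/6 .$$
Hence $\pi(h_1)\ne\pi(h)$ for a large fixed $u$, and $v_3(\nu_\epsilon)\ne0$ for all small $\epsilon>0$. The last claim is Theorem~\ref{thm:unstable} with $k=3$.
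\end{proof}

Large kicks are not necessary. For small noise, and link laws such as $p(r)=p_0(1+r^2)^{-\alpha/2}$ with $\alpha<2$, a nonzero third moment is enough.

\begin{prop}
Suppose $r^2p(r)\to\infty$ as $r\to\infty$, and $p(r)=p_0-ar^2+o(r^2)$ as $r\to0$, with $a>0$. If $\mu=\E[|\omega|^2\omega]\ne0$, then the noise $\epsilon\omega$ gives $k=3$ for all small $\epsilon>0$.
\end{prop}
\begin{proof}
After rescaling space, the noise is $\omega$ and the link function is $p(\epsilon r)\ge p(r)$. Let $g_\epsilon$ and $\pi_\epsilon$ refer to this system, and put $Q(X)=\sum_i|X_i|^2X_i$. We have
$$|X_i-X_j|^2+|X_i-X_l|^2=3|X_i|^2+\textstyle\sum_b|X_b|^2 .$$
With (\ref{eq:g}) and $\sum_iX_i=0$, this shows that $\epsilon^{-2}g_\epsilon\to-\frac32ap_0Q$ locally uniformly. Also $|p(r)-p_0|\le Cr^2$ gives $|\epsilon^{-2}g_\epsilon|\le CW^3$. By Proposition~\ref{prop:cont},
$$\epsilon^{-2}\pi_\epsilon(g_\epsilon)\to-\tfrac32ap_0\,\pi_0(Q),$$
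where $\pi_0$ is invariant for the constant link probability $p_0$. It remains to show that $\pi_0(Q)\ne0$.

Write $(X_i,X_j,X_l)=(y,-y/2+w,-y/2-w)$, so that
$$Q=\tfrac34|y|^2y-|w|^2y-2\langle y,w\rangle w .$$
The single link $jl$ and the path centered at $i$ act by $(y,w)\mapsto(sy,tw)$, with $(s,t)=(1,0)$ and $(-1/6,1/2)$ respectively. Such a map changes $Q$ to
$$st^2Q+\tfrac34(s^3-st^2)|X_i|^2X_i .$$
The three choices of $i$ are equally likely. The empty graph preserves $Q$ and the complete graph sends it to zero. So averaging multiplies $Q$, in expectation, by a constant $\lambda$.

Adding noise increases the expectation of $Q$ by $\frac23\mu$, since the mixed terms vanish by $\E\omega=0$ and $\sum_iX_i=0$. Invariance gives $(1-\lambda)\pi_0(Q)=\frac23\mu\ne0$.
\end{proof}

\subsection{Discussion}
The camera law $p\sim c/r$ of \cite{FRG} lies exactly on the new threshold. With symmetric noise every size is stable there, by Theorem~\ref{thm:stable}. Without symmetry this can fail.

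Take $p_1(r)=(1+r^2)^{-3/4}$ and a noise law for which it has $v_3\ne0$. Put $p(r)=\max\{p_1(r),c/(1+r)\}$. By Proposition~\ref{prop:cont}, this link law has $|v_3|>3c$ for small $c$. An isolated triple and a fourth agent separate at speed $|v_3|$. Given their trajectories, the probability of no link between them by time $t$ is almost surely $t^{-3c/|v_3|+o(1)}$. This is not summable, so $\E\ell=\infty$ and four agents are unstable.

\section{Conclusion}
For regularly varying link probabilities that decay faster than $1/r$ and more slowly than $1/r^2$, a swarm obeying (\ref{eq:dyn}) is stable exactly up to the first size at which a cluster drifts. Among noise laws with a density and a sixth moment, this size is infinite for symmetric laws and equals three on an open dense set. Thus an arbitrarily small change to a symmetric noise law can destabilize all swarms of four or more agents at once. Weights that conserve the centroid remove the problem.

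We have not classified the boundary cases in which $p$ is comparable to $1/r^2$, or to $1/r$ with asymmetric noise, nor the case $r^2p\to0$ on the line. We also leave open whether the diameter in Theorem~\ref{thm:unstable} diverges almost surely for every $N>k$.

\end{document}
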